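# Size Limits for the Compressor Location Problem with Random Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat, Schuster and Sokolowski proved that optimal compressor locations in a stationary gas network with random loads exist whenever the probabilistic pressure constraint can be met. We study how large a network can be before this constraint fails for every number of compressor stations. As in their model, the compression ratios are fixed before the loads are known.

For a single pipe we give an exact length criterion. For networks we assume one inflow node, in which no pipe ends and from which all consumers are reachable. We multiply all pipe lengths by a common factor and let the noise level $\sigma$ of the nondegenerate Gaussian loads tend to zero.

If some directed cut consists of pipes that are each indispensable for some consumer, the largest feasible factor has order $\ln(1/\sigma)$. Otherwise it lies, up to constants, between $\sigma^{-2^k/(2^k-1)}$ and $\sigma^{-2}$, where the integer $k\ge1$ is determined by the graph. For one consumer the first power is the exact order, and the exponents that occur are precisely $2,\frac43,\frac87,\frac{16}{15},\dots$

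**Keywords:** Gas Networks; Compressor Location; Probabilistic Constraints; Directed Cuts; Scaling Laws

**Subject Classification:** 90B10, 90C15.

## 1 Introduction and Motivation

Compressor stations restore the pressure that gas loses through friction. If the demand is known, enough stations carry it over any distance. If the demand is random and the compression ratios are chosen in advance, each station also amplifies the pressure deviation that arrives at its inlet. It is then unclear whether more stations always help.

Probabilistic constraints for gas networks were studied e.g. in [6, 7, 11]. In [8], Gugat, Schuster and Sokolowski made the locations and the number of stations decision variables. They found sharp length bounds for a deterministic pipe with one station and noted that they could not state such bounds for random loads. Their probabilistic existence results for networks assume that an admissible point exists. In their network example, higher reliability is obtained by adding stations.

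The closest work on the amplification effect is [3, 4], where linearized transient pressure fluctuations are found to grow exponentially in the direction of a given stationary flow. The monotone dependence of pressures on loads is known from [10, 14], and existence and uniqueness of stationary states are treated in [12, 13]. Controls that react to the loads, as in [1, 5], lead to a different problem.

In this paper we ask how far the admissibility assumption of [8] can hold when the number, locations and controls of the stations are all free. We consider one inflow node without ingoing pipes, consumers that are reachable from it, and Gaussian loads with a small noise level $\sigma$. We prove a gap theorem: the largest feasible size is either of order $\ln(1/\sigma)$ or grows faster than $1/\sigma$, and a directed cut criterion decides between the two cases. For one consumer we determine the exact order for every graph of this kind. To our knowledge, neither result was known.

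The powers of $\sigma$ come from pipes that carry no gas at the reference load, where the friction law has derivative zero. Such a pipe of length $\Lambda$ transports an additional demand $\delta$ with a pressure loss of order $\Lambda\delta^2$. This loss reduces the supply behind the next junction, so it acts as a new demand on the next idle pipe. The deviation $\Lambda\delta$ is therefore squared repeatedly, and the graph determines how often.

*Section 2* treats a single pipe. In *Section 3* we state and prove the network result. *Section 4* evaluates the exponent for acyclic networks and discusses its computation.

## 2 Maximal Length of a Single Pipe

We use the stationary model of [8]. Write $y=p^2$ for the squared pressure, and let $0<m=p_{\min}^2<M=p_{\max}^2$. On a pipe with flow $q$ we have
$$y'=-\phi\,q|q| \tag{1}$$
with a constant $\phi>0$. A station with control $u\ge1$ multiplies $y$ by $u$. A *configuration* is a finite set of stations together with their locations and controls.

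The inlet value $y_0\in[m,M]$ is given. A load $b$ is *admissible* if the state with $q=b$ satisfies $m\le y\le M$ everywhere, including both sides of each station. At every point $y$ is nonincreasing in $b$, so the admissible loads form a compact interval.

### 2.1 A Sharp Bound for the Length

For $0<b_-<b_+$ put $\theta=b_-^2/b_+^2$ and
$$\mathcal L(b_-,b_+)=\frac{M}{\phi b_-^2}\,\ln\frac{1-\theta m/M}{1-\theta}.$$

**Theorem 1.** *A pipe of length $L>0$ has a configuration for which all loads in $[b_-,b_+]$ are admissible if and only if $L<\mathcal L(b_-,b_+)$. If such a configuration has $n$ stations, then*
$$L+\frac{\phi b_-^2L^2}{2M(n+1)}\le\mathcal L(b_-,b_+). \tag{2}$$

*Proof.* Let $y_\pm$ be the states for the loads $b_\pm$, and put $w=\phi b_-^2$ and $\psi=1-\theta y_+/y_-$. By (1), $y_--\theta y_+$ is constant between stations. The function $\psi$ does not jump at a station. Hence
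$$\psi(x)=(1-\theta)\exp\int_0^x\frac{w}{y_-(z)}\,dz. \tag{3}$$
If both loads are admissible, then $\psi(L)\le1-\theta m/M$. A stretch of length $h$ without stations contributes at least
$$-\ln\Big(1-\frac{wh}{M}\Big)\ge\frac{wh}{M}+\frac12\Big(\frac{wh}{M}\Big)^2$$
to the integral. There are at most $n+1$ stretches, so the Cauchy–Schwarz inequality gives (2).

Conversely, let $L<\mathcal L(b_-,b_+)$. Place stations at $jL/n$ for $j=0,\dots,n-1$, each raising $y_-$ to $M$. Then $M-wL/n\le y_-\le M$. By (3) there is $c>0$ such that $y_+/y_-\ge m/M+c$ for all large $n$. Thus $m\le y_+\le y_-\le M$ for large $n$. $\square$

**Corollary 2.** *Let the load be Gaussian with $\alpha$-quantile $b_\alpha>0$, where $\alpha\in(0,1)$, and let $L>(M-m)/(\phi b_\alpha^2)$. Some configuration makes the load admissible with probability at least $\alpha$ if and only if $L<\mathcal L(b_-,b_+)$ for an interval $[b_-,b_+]\subset(0,\infty)$ of probability at least $\alpha$.*

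*Proof.* By *Theorem 1* we only have to exclude an interval of admissible loads with $b_-\le0$ and $b_+\ge b_\alpha$. Such an interval would give
$$L\le\lim_{\beta\downarrow0}\mathcal L(\beta,b_+)=\frac{M-m}{\phi b_+^2}<L. \qquad\square$$

### 2.2 A Numerical Example

We take the data of [8, Section 2.3]: pressure bounds of 40 and 60 bar, inlet pressure 58 bar, $\phi=3.0179\cdot10^4$ in SI units, $b\sim\mathcal N(180,9)$ and $\alpha=0.9$. For the mean load alone, three stations serve a length of 79 km.

The interval $[175,185]$ has probability above $0.9$, and $\mathcal L(175,185)>67$ km. On the other hand, every interval of probability at least $0.9$ contains $[a,a+9.8]$ for some $a\in[174,176.2]$. Here $\theta\le0.8975$ and $\mathcal L(a,a+9.8)<70$ km. So a pipe of 67 km can be operated, while no number of stations suffices for 70 km.

## 3 Maximal Size of a Network of Pipes

### 3.1 The Model and the Main Result

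Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected directed graph without loops. Parallel edges are allowed. Throughout this section we assume the following:

- There is one inflow node $s$, with given value $y_s\in[m,M]$, and no edge ends in $s$.
- There is a nonempty set of consumers in $\mathcal V\setminus\{s\}$, each reachable from $s$ by a directed path. The remaining nodes have load zero.
- The consumer loads have the distribution $\mathcal N(\mu,\sigma^2\Sigma)$, where $\mu$ has positive entries and $\Sigma$ is positive definite.

Edge $e$ has length $\Lambda\ell_e$, with $\ell_e>0$ fixed. It may carry any finite number of stations, which act in the direction of the edge. In the setting of [8], this amounts to allowing subdivision by nodes without load. At the nodes, mass is conserved and $y$ is continuous.

Integrating (1) along an edge $e=(v,w)$ gives
$$y_w=U_e\,y_v-r_e\,q_e|q_e|,\qquad r_e=\phi\int_0^{\Lambda\ell_e}U_e(x)\,dx. \tag{4}$$
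Here $U_e$ is the product of all controls on $e$, and $U_e(x)$ is the product of those located after $x$.

A load vector is *admissible* if it has a state with $m\le y\le M$ everywhere. For fixed $\alpha\in(0,1)$, the *range* of the network is
$$\Lambda^*(\sigma)=\sup\{\Lambda:\ \text{some configuration satisfies }\mathbb P(b\text{ is admissible})\ge\alpha\}.$$
The positive constants $c$ and $C$ may change from line to line. They never depend on $\Lambda$, $\sigma$ or the configuration. The symbol $\asymp$ denotes equality up to such constants.

We need two notions from graph theory. If no edge leaves a nonempty set $X\subseteq\mathcal V\setminus\{s\}$, the edges entering $X$ form a *directed cut*. An edge is *indispensable* if, for some consumer, it lies on every directed path from $s$ to that consumer. We call $\mathcal G$ **rigid** if some directed cut consists only of indispensable edges, and **flexible** otherwise.

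A *supply flow* is a nonnegative flow that delivers the loads $\mu$ from $s$. Edges with positive flow are *active*, and the others are *idle*. A node is *active* if it meets an active edge. Every consumer is reached from $s$ by a directed path of active edges.

A *return route* is a walk to $s$ that uses active edges only forwards and idle edges in either direction. Its *cost* is the number of steps that leave an active node along an idle edge. The **depth** $k(\mathcal G)$ is the least $k$ for which there is a supply flow such that every active node has a return route of cost at most $k$. If there is no such $k$, the depth is infinite.

**Theorem 3.** *Under the above assumptions, the following holds for all sufficiently small $\sigma$.*

*(i) If $\mathcal G$ is rigid, then $\Lambda^*(\sigma)\asymp\ln(1/\sigma)$.*

*(ii) If $\mathcal G$ is flexible, then $k=k(\mathcal G)$ satisfies $1\le k\le|\mathcal E|-|\mathcal V|+1$, and*
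$$c\,\sigma^{-2^k/(2^k-1)}\le\Lambda^*(\sigma)\le C\,\sigma^{-2}.$$

*(iii) If $\mathcal G$ is flexible and has one consumer, then $\Lambda^*(\sigma)\asymp\sigma^{-2^k/(2^k-1)}$.*

*Every $\Lambda$ between a fixed constant and the stated lower bound is feasible with at most $C\Lambda$ stations.*

**Remark 4.** Even the mean load alone requires at least $c\Lambda-1$ stations, because some edge leaving $s$ carries a flow of at least $c$. So up to the lower bounds of *Theorem 3*, uncertainty costs only a constant factor in the number of stations. Beyond the range, no number suffices.

### 3.2 Auxiliary Results

The first lemma relates the two graph notions. Its greedy argument is modelled on Lovász's proof of the branching theorem [9].

**Lemma 5.** *If $\mathcal G$ is rigid, then $k(\mathcal G)=\infty$. Otherwise $1\le k(\mathcal G)\le|\mathcal E|-|\mathcal V|+1$.*

*Proof.* Suppose that the directed cut entering $X$ consists of indispensable edges. Then $X$ contains a consumer, and all edges of the cut are active in every supply flow. No return route can leave $X$.

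Now let $\mathcal G$ be flexible. Starting from $R=\{s\}$ and $J=\emptyset$, we enlarge a node set $R$ and a set $J$ of edges inside $R$, keeping three properties:

- No edge enters $R$.
- All consumers are reachable from $s$ in $\mathcal G-J$.
- Every node of $R$ has a walk to $s$ whose backward edges belong to $J$.

If $R\ne\mathcal V$, the edges leaving $R$ form a directed cut. If one of them has a tail that is unreachable in $\mathcal G-J$, call it $e$. Deleting this edge harms no consumer.

Otherwise, choose an edge $e$ of the cut that is not indispensable. Paths to consumers in $R$ stay in $R$ and avoid $e$. A consumer outside $R$ has a path that leaves $R$ through an edge $e'\ne e$ and does not return. Its initial part can be replaced by a path in $\mathcal G-J$ to the tail of $e'$. So again all consumers are reachable in $\mathcal G-J-e$.

In both cases add $e$ to $J$. Add to $R$ the head of $e$ and all nodes with a directed path to it. The three properties are preserved, and eventually $R=\mathcal V$.

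Choose a supply flow supported on a tree in $\mathcal G-J$. Every active node then has a return route, which we may take to be a path. If its cost is $j$, it contains $j$ internally disjoint idle subpaths with active ends and inactive inner nodes. Together with the tree they form a connected subgraph with $j$ independent cycles. Hence $j\le|\mathcal E|-|\mathcal V|+1$.

Finally, $k(\mathcal G)\ge1$ because no edge ends in $s$. $\square$

**Lemma 6.** *Consider a state $(y,q)$ with $m\le y\le M$ on an edge $e=(v,w)$ of length $L$.*

*(i) We have $r_e\ge\phi L$. If $q_e<0$, then $q_e^2\le M/(\phi L)$. If $q_e\ge0$, then*
$$r_e\ge\frac mM\,\phi L\exp\Big(\frac{\phi q_e^2L}{2M}\Big).$$

*(ii) For any other state $(\tilde y,\tilde q)$ of the same configuration, $\tilde y/y$ is monotone along $e$.*

*Proof.* (i) The first two claims follow from (4). For $q_e\ge0$, the function $\ln y$ decreases between stations at a rate of at least $\phi q_e^2/M$. Therefore $U_e(x)\ge(m/M)\exp(\phi q_e^2(L-x)/M)$. Integrate and apply Jensen's inequality.

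(ii) The ratio $\rho=\tilde y/y$ is continuous. Put $\omega=\phi(\rho\,q_e|q_e|-\tilde q_e|\tilde q_e|)$. Between stations, $\rho'=\omega/y$ and $\omega'=\phi q_e|q_e|\,\omega/y$. So $\omega$ does not change sign. $\square$

Next we compare one state with a rescaled copy of another. Statement (iii) is the known monotonicity principle [10, 14].

**Lemma 7.** *Let $(y,q)$ and $(\tilde y,\tilde q)$ be admissible states of one configuration, with loads $b$ and $\tilde b$. Put $\lambda_v=\sqrt{\tilde y_v/y_v}$, and let $\lambda>0$.*

*(i) If $e=(v,w)$ and $\lambda_v\le\lambda$, then $(\tilde q_e-\lambda q_e)_+^2\le2M(\lambda^2-\lambda_w^2)_+/r_e$.*

*(ii) If an edge of either orientation joins $v$ and $w$, with $\lambda_v\ge\lambda\ge\lambda_w$ and $\lambda_v\neq\lambda_w$, then the flow $\tilde q-\lambda q$ from $v$ to $w$ is positive.*

*(iii) If $b\le\tilde b$, then $\lambda_v\le1$ for all $v$.*

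*(iv) If $K\subseteq\mathcal V\setminus\{s\}$ contains no consumer, then for each $v\in K$ there is a neighbour $x\notin K$ of $K$ with $\lambda_x\le\lambda_v$.*

*Proof.* For $e=(v,w)$, equation (4) gives
$$r_e\big(\tilde q_e|\tilde q_e|-\lambda^2q_e|q_e|\big)=U_e\,y_v(\lambda_v^2-\lambda^2)-y_w(\lambda_w^2-\lambda^2).$$
This implies (ii). It also implies (i), since $a|a|-a'|a'|\ge(a-a')^2/2$ for $a\ge a'$.

For (iii), suppose that $\{v:\lambda_v>1\}$ is nonempty. By (ii), $\tilde q-q$ has positive net outflow from this set, which contradicts $b\le\tilde b$.

For (iv), let $\lambda$ be the smallest value at the outside neighbours of $K$. If $\{v\in K:\lambda_v<\lambda\}$ were nonempty, $\tilde q-\lambda q$ would have positive net inflow into a set without loads. $\square$

### 3.3 Construction of Feasible Configurations

**Theorem 8.** *For all sufficiently large $\Lambda$ there is a configuration with at most $C\Lambda$ stations for which every load with $\|b-\mu\|_\infty\le\delta$ is admissible. For every network one can take $\delta=e^{-C\Lambda}$. If $k=k(\mathcal G)$ is finite, one can take $\delta=c\,\Lambda^{-1+2^{-k}}$.*

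We split the proof into four parts. The first defines the configuration, the second reduces admissibility to an a priori bound, and the last two prove this bound.

*Proof of Theorem 8, Part I: The configuration.* Fix a supply flow, attaining the depth if the depth is finite. Subtract $\delta$ along an active path to each consumer. For small $\delta$ this gives a flow $q$ for the loads $b^0=\mu-\delta\mathbb 1$. It has the same active edges, and $c\le q_e\le C$ on them.

A station at the start of each edge leaving $s$ allows us to assume $y_s=M$. On each active edge place $\lceil2\phi q_e^2\Lambda\ell_e/(M-m)\rceil$ equidistant stations, the last one at the head. Choose their controls so that each restores the value $M$ for the flow $q_e$.

The resulting state $y$ equals $M$ at all nodes and lies in $[(m+M)/2,M]$. For large $\Lambda$, these controls lie in a fixed compact subset of $(1,\infty)$. On active edges we therefore have
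$$e^{-C\Lambda}\le\kappa_e:=\frac1{U_e-1}\le e^{-c\Lambda},\qquad r_eq_e^2=(U_e-1)M.$$

Put $\varepsilon=(M-m)/(M+m)$. For $\eta\in[0,\varepsilon]^{\mathcal V}$ with $\eta_s=0$, let $\tilde y_v=M(1-\eta_v)$ and define $\tilde q$ by (4). By *Lemma 6 (ii)* we have $(1-\varepsilon)y\le\tilde y\le y$ along all edges. So $\tilde y$ satisfies the pressure bounds.

Let $f=q-\tilde q$. On an edge $e=(v,w)$ we obtain
$$f_e=\begin{cases}\operatorname{sgn}(\eta_v-\eta_w)\sqrt{\dfrac{M|\eta_v-\eta_w|}{\phi\Lambda\ell_e}}&\text{if $e$ is idle},\\[3mm] a_e\big((1+\kappa_e)\eta_v-\kappa_e\eta_w\big)&\text{if $e$ is active},\end{cases} \tag{5}$$
where $q_e/3\le a_e\le q_e$. Indeed, on an active edge $\tilde q_e=q_e\sqrt{1-\zeta}$ with $\zeta=(1+\kappa_e)\eta_v-\kappa_e\eta_w$, and $|\zeta|<1$ for large $\Lambda$. Thus $a_e=q_e/(1+\sqrt{1-\zeta})$.

*Part II: A fixed point.* Let $D_v(\eta)$ be the net outflow of $f$ at $v$. For a load $b$ with $\|b-\mu\|_\infty\le\delta$, put $\beta=b-b^0$ at the consumers and $\beta_v=0$ elsewhere. Then $0\le\beta_v\le2\delta$. We need $D_v(\eta)=\beta_v$ for all $v\ne s$.

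Consider the continuous map that replaces each $\eta_v$, $v\ne s$, by the projection of $\eta_v+\beta_v-D_v(\eta)$ onto $[0,\varepsilon]$. By Brouwer's theorem it has a fixed point $\eta$. For $v\neq s$ we then have $D_v\le\beta_v$ if $\eta_v>0$, and $D_v\ge\beta_v$ if $\eta_v<\varepsilon$. If $\eta_v=0$, then (5) gives $D_v\le0$.

Hence $D_v\le\beta_v$ at every node, with equality if $v\ne s$ and $\eta_v<\varepsilon$. It suffices to prove $\max\eta<\varepsilon$.

Since $\sum_vD_v=0$, we have $|D_v|\le2|\mathcal V|\delta$. Write $f(v\to w)$ for the flow from $v$ to $w$ along a given edge. By (5), the flow leaving $w$ is at most $C\sqrt{\eta_w/\Lambda}$ on an idle edge, and at most $C\eta_w$ on an active edge of either orientation. The balance at $w$ therefore yields
$$f(v\to w)\le C\Big(\delta+\sqrt{\eta_w/\Lambda}+\eta_w\mathbf 1_{\{w\text{ active}\}}\Big). \tag{6}$$

*Part III: Arbitrary networks.* Let $v$ and $w$ be adjacent with $\eta_v\ge\eta_w$. By (6), $f(v\to w)\le C\sqrt{\delta+\eta_w}$. Solve (5) for $\eta_v$ and use $\kappa_e\ge e^{-C\Lambda}$. For both types of edges and both orientations this gives
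$$\delta+\eta_v\le e^{C\Lambda}\sqrt{\delta+\eta_w}.$$
The inequality also holds if $\eta_v<\eta_w$. Iterating from $\eta_s=0$ gives $\max\eta\le e^{2C\Lambda}\delta^{2^{-|\mathcal V|}}$. This is less than $\varepsilon$ for $\delta=e^{-C'\Lambda}$ with $C'$ large.

*Part IV: Finite depth.* Let $\delta=a\Lambda^{-1+2^{-k}}$ with a small constant $a>0$. Take $\Lambda$ so large that $H:=\Lambda\delta\ge1$. Define
$$g_w=\begin{cases}H+\Lambda\eta_w&\text{if $w$ is active},\\ H+\sqrt{\Lambda\eta_w}&\text{otherwise}.\end{cases}$$
Then $\Lambda\eta_w\le g_w^2$, and (6) gives $\Lambda f(v\to w)\le Cg_w$.

Consider a step from $v$ to $w$ on a return route. If the edge is active, then either $\eta_v\le\eta_w$ or $f(v\to w)\ge c\eta_v$. In both cases $g_v\le Cg_w$. If the edge is idle, (5) gives
$$\Lambda\eta_v\le\Lambda\eta_w+C\big(\Lambda f(v\to w)\big)_+^2\le Cg_w^2.$$
Then $g_v\le Cg_w$ if $v$ is inactive, and $g_v\le Cg_w^2$ if $v$ is active.

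So a squaring occurs only at the steps counted by the cost. Since $g_s=H$, every active node satisfies
$$\Lambda\eta_v\le CH^{2^k}=Ca^{2^k}\Lambda,$$
with $C$ independent of $a$. For small $a$ this gives $\eta_v<\varepsilon$.

Finally, suppose that some nodes have a larger value of $\eta$ than all active nodes. These nodes meet only idle edges, so by (5) the net outflow of $f$ from their set is positive. This contradicts $D_v\le\beta_v=0$ at these nodes. $\square$

### 3.4 Bounds for All Configurations

Given the other loads, the load $b_t$ of a consumer $t$ has a density bounded by $C/\sigma$. Hence, if a measurable set of loads meets every line parallel to the $b_t$-axis in a set of diameter at most $W$, then
$$\text{its probability is at most }CW/\sigma. \tag{7}$$

**Lemma 9.** *For every configuration,*
$$\mathbb P(b\text{ is admissible})\le C\Lambda^{-1/2}/\sigma.$$
*If $\mathcal G$ is rigid, $\Lambda$ is large and some load $b\ge\mu/2$ is admissible, then this probability is at most $Ce^{-c\Lambda}/\sigma$.*

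*Proof.* Let a directed cut $F$ enter a set containing a consumer $t$. Let $b\le\tilde b$ be admissible loads that differ only at $t$. By *Lemma 7 (iii)*, and by *Lemma 7 (i)* with $\lambda=1$,
$$\tilde b_t-b_t=\sum_{e\in F}(\tilde q_e-q_e)\le\sum_{e\in F}\sqrt{2M/r_e}. \tag{8}$$
The edges leaving $s$ form such a cut, and $r_e\ge c\Lambda$. So (7) gives the first claim.

For the second claim, take the state of an admissible load $b\ge\mu/2$. Let $e$ be indispensable for a consumer $t'$, and let $Y$ be the set of nodes that are unreachable in $\mathcal G-e$. Then $t'\in Y$, and $e$ is the only edge entering $Y$.

By *Lemma 6 (i)*, each edge leaving $Y$ has flow at least $-C\Lambda^{-1/2}$. Therefore $q_e\ge\mu_{t'}/4$ for large $\Lambda$, and the same lemma gives $r_e\ge e^{c\Lambda}$. Now apply (7) and (8) to a directed cut of indispensable edges. $\square$

For one consumer we show that no configuration avoids the repeated squaring. This includes configurations whose flows are very small, or whose circulating flows grow with $\Lambda$.

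**Theorem 10.** *Let $\mathcal G$ have one consumer $t$ and finite depth $k$, and let $\Lambda$ be large. If two loads $\mu/2\le b<\tilde b\le2\mu$ are admissible for the same configuration, then*
$$\tilde b-b\le C\Lambda^{-1+2^{-k}}.$$

The proof again has four parts. We divide a supply path into levels and compare the pressure deviations along it. Then we find a large flow deviation returning from each level, and show that it squares the pressure deviation.

*Proof of Theorem 10, Part I: Levels.* Put $\delta=\tilde b-b$ and $N=|\mathcal E|$. We may assume $\delta\ge1/\Lambda$. With the notation of *Lemma 7*, define
$$z_v=\tilde b-\lambda_vb=\delta+(1-\lambda_v)b.$$
By *Lemma 7 (iii)* we have $\delta\le z_v\le2\mu$.

There is a path $P$ from $s$ to $t$ on which $q$ is at least $b/N$ in the direction of travel. Otherwise the set of nodes reachable in this way would have net outflow less than $b$. For large $\Lambda$, *Lemma 6 (i)* shows that $P$ is directed and that $r_e\ge e^{c\Lambda}$ on $P$.

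A *link* is a path between two distinct nodes of $P$ that has no inner node and no edge on $P$. It is *directed* if all its edges are traversed forwards. For $x\in P$, consider the walks from $x$ to $s$ that are composed of links and forward edges of $P$. Let $d(x)\in\mathbb N_0\cup\{\infty\}$ be the least number of non-directed links on such a walk. Then $d$ is nondecreasing along $P$ and vanishes only at $s$.

We claim that $d(t)\ge k$. Suppose that $d(t)$ is finite, and take a minimizing walk with the fewest edges. It repeats no node of $P$. If two of its links shared an inner node, the beginning of the first and the end of the second would contain a single link that shortens the walk. This link can be chosen directed if both were directed. Hence the walk is a path.

Send the flow $\mu$ along $P$ and a small positive amount along each directed link of this path. Restore the mass balance by changing the flow on $P$ between the ends of each such link. The result is a supply flow. Each remaining link is idle, has inactive inner nodes, and costs one. All active nodes reach $t$ at no cost. So $k\le d(t)$.

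Now put
$$Z_j=\max\{z_x:\ x\in P,\ d(x)\le j\}.$$
Then $Z_0=\delta$. We will prove
$$Z_{j+1}\ge c\Lambda Z_j^2\qquad(j=0,\dots,k-1). \tag{9}$$

*Part II: Comparison along $P$.* For every edge $e=(x,x')$ of $P$ we have
$$z_x\le(1+N)z_{x'}. \tag{10}$$
This is clear if $\lambda_x\ge\lambda_{x'}$. Otherwise put $\lambda=\lambda_{x'}$ and $Y=\{v:\lambda_v<\lambda\}$. Then $x\in Y$ and $s\notin Y$.

By *Lemma 7 (ii)*, the flow $\tilde q-\lambda q$ enters $Y$ on every boundary edge. Its total inflow is either $0$ or $\tilde b-\lambda b=z_{x'}$. By *Lemma 7 (i)* we have $\tilde q_e\le\lambda_xq_e$. So the inflow through $e$ is
$$\lambda q_e-\tilde q_e\ge(\lambda-\lambda_x)q_e\ge(z_x-z_{x'})/N.$$
This proves (10).

*Part III: A returning link.* Fix $j<k$ and let $X=\{v\in P:d(v)>j\}$. This is a final segment of $P$ that contains $t$ but not $s$. Let $e=(x,x')$ be the edge of $P$ entering $X$. By (10), $z_x\ge cZ_j$.

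The flow $f=q-\tilde q$ carries the amount $\delta$ from $t$ to $s$. *Lemma 7 (i)* with $\lambda=\lambda_x$ gives
$$f_e\ge(1-\lambda_x)q_e-\sqrt{2M/r_e}\ge\frac{z_x-\delta}{N}-e^{-c\Lambda}. \tag{11}$$
Put $h=z_x/(2N^2)$. Let $Y$ be the set of nodes reachable from $X$ along edges on which $f$ is at least $h$ in the direction of travel.

Suppose that $Y$ does not meet $P\setminus X$. Then $e$ enters $Y$, and the balance for $Y$ gives $\delta+f_e\le Nh$. By (11) this implies $z_x/(2N)\le e^{-c\Lambda}$. For large $\Lambda$ this is impossible, since $z_x\ge1/\Lambda$.

Hence there is a path $Q$ from $X$ to a node $x^*\in P\setminus X$ on which $f\ge h$ in the direction of travel. We may choose it without inner nodes on $P$. By (11), $Q$ is not the edge $e$ traversed backwards, so it is a link. It is not directed, because $d$ is larger at its start than at its end.

*Part IV: The squaring.* The link $Q$ traverses some edge $e'=(v,w)$ backwards, so $\tilde q_{e'}-q_{e'}\ge h$. *Lemma 7 (i)* with $\lambda=1$ gives
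$$h^2\le\frac{4M(1-\lambda_w)}{\phi\Lambda\ell_{e'}},\qquad\text{and thus}\qquad z_w\ge c\Lambda Z_j^2.$$

If $w$ is the start of $Q$, then $d(w)\le d(x^*)+1\le j+1$, and (9) follows.

Otherwise $w$ lies in a component $K$ of the graph obtained by deleting the nodes of $P$. The node $x^*$ is a neighbour of $K$, and every other neighbour of $K$ is joined to $x^*$ by a link. So $d\le j+1$ at all neighbours of $K$. By *Lemma 7 (iv)*, one of them has a value of $z$ at least $z_w$. Again (9) follows.

Iterating (9) gives
$$(c\Lambda\delta)^{2^k}\le c\Lambda Z_k\le C\Lambda,$$
which is the assertion. $\square$

*Proof of Theorem 3.* The bounds for $k$ are contained in *Lemma 5*. Choose $\tau$ such that $\mathbb P(\|b-\mu\|_\infty\le\tau\sigma)\ge\alpha$; it does not depend on $\sigma$. Solving $\delta\ge\tau\sigma$ for $\Lambda$ in *Theorem 8* gives all lower bounds and the number of stations.

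The upper bound in (ii) follows from *Lemma 9*. For small $\sigma$ we have $\mathbb P(b\ge\mu/2)>1-\alpha$, so every feasible configuration admits some load $b\ge\mu/2$. Thus *Lemma 9* also gives the upper bound in (i).

In case (iii), for small $\sigma$ the admissible loads of a feasible configuration that lie in $[\mu/2,2\mu]$ have probability at least $\alpha/2$. *Theorem 10* and (7) give $\alpha/2\le C\Lambda^{-1+2^{-k}}/\sigma$ for large $\Lambda$. This is the required bound. $\square$

## 4 Discussion of the Network Topology

All trees are rigid. So is every network fed through a single pipe, such as the diamond example of [8]. Rigidity does not require a bridge: the graph with edges $(s,v),(s,w),(v,t),(w,t)$ is rigid if $v$ and $w$ are consumers.

For acyclic networks with one consumer, the depth has a simple form.

**Corollary 11.** *Let $\mathcal G$ be acyclic with one consumer $t$, and let every edge lie on a directed path from $s$ to $t$. Let $s=v_0,\dots,v_n=t$ be the nodes that lie on all these paths. They divide $\mathcal G$ into $n$ sections. If some section is a single pipe, then $\Lambda^*(\sigma)\asymp\ln(1/\sigma)$. Otherwise*
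$$\Lambda^*(\sigma)\asymp\sigma^{-2^n/(2^n-1)}.$$

*Proof.* A section consisting of one pipe is an indispensable directed cut. If there is no such section, Menger's theorem gives two internally disjoint directed paths through each section. Supplying along one and returning along the other shows $k(\mathcal G)\le n$.

Conversely, every $v_i$ is active in every supply flow. By acyclicity, a return route from $t$ needs an idle edge to cross the section from $v_i$ to $v_{i-1}$. The first idle edge of this crossing leaves an active node. Hence $k(\mathcal G)\ge n$, and *Theorem 3* applies. $\square$

A chain of $n$ pairs of parallel pipes has depth $n$ and $n$ independent cycles, while $n+1$ parallel pipes have depth one. So every exponent $2^k/(2^k-1)$ occurs, and both bounds of *Theorem 3 (ii)* are attained for every positive number of independent cycles.

An additional junction can do harm. Two parallel pipelines have range of order $\sigma^{-2}$. If they are joined at their midpoints, the order drops to $\sigma^{-4/3}$.

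**Remark 12.** For general graphs with one consumer, it is NP-hard to decide whether the range has order $\sigma^{-2}$ or is $O(\sigma^{-4/3})$. Bang-Jensen and Kriesell [2] proved that it is NP-complete to decide whether a digraph contains a directed $s$–$t$ path and an internally disjoint undirected $s$–$t$ path.

We may assume that the digraph is connected and that $t$ is reachable. Replace each edge $(v,s)$ by $(v,a),(s,a)$, and then each edge $(t,v)$ by $(a,t),(a,v)$, with a new node $a$ each time. This does not change the answer, and now no edge enters $s$ or leaves $t$.

A return route of cost one from $t$ must then reach $s$ through idle edges and inactive nodes. So $k(\mathcal G)=1$ exactly when the two paths exist.

## 5 Conclusion and Open Problems

Under the assumptions of *Section 3.1*, the existence results of [8] cannot be extended beyond a finite network size, however many stations are allowed. For small noise this size is logarithmic in rigid networks and polynomial in flexible ones. With one consumer, its order is determined by the depth of the graph.

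For flexible networks with several consumers we have proved only the two bounds of *Theorem 3 (ii)*. We do not know the exact order in general, or whether exponents other than $2^k/(2^k-1)$ occur. The leading constants for networks also remain open. Finally, all results concern stationary states and fixed controls. It would be interesting to know how the exponents change when a limited number of stations may react to the loads.

## References

[1] D. Aßmann, F. Liers, and M. Stingl. Decomposable robust two-stage optimization: An application to gas network operations under uncertainty. *Networks*, 74:40–61, 2019.

[2] J. Bang-Jensen and M. Kriesell. Disjoint directed and undirected paths and cycles in digraphs. *Theoret. Comput. Sci.*, 410:5138–5144, 2009.

[3] M. Chertkov, M. Fisher, S. Backhaus, R. Bent, and S. Misra. Pressure fluctuations in natural gas networks caused by gas-electric coupling. arXiv:1507.06601, 2015.

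[4] M. Chertkov, V. Lebedev, and S. Backhaus. Cascading of fluctuations in interdependent energy infrastructures: Gas-grid coupling. arXiv:1411.2111, 2014.

[5] V. Dvorkin, A. Ratha, P. Pinson, and J. Kazempour. Stochastic control and pricing for natural gas networks. arXiv:2010.03283, 2020.

[6] C. Gotzes, H. Heitsch, R. Henrion, and R. Schultz. On the quantification of nomination feasibility in stationary gas networks with random load. *Math. Methods Oper. Res.*, 84:427–457, 2016.

[7] M. Gugat and M. Schuster. Stationary gas networks with compressor control and random loads: Optimization with probabilistic constraints. *Math. Probl. Eng.*, Article ID 7984079, 2018.

[8] M. Gugat, M. Schuster, and J. Sokolowski. Location problem for compressor stations in pipeline networks. Preprint hal-04396625, 2024.

[9] L. Lovász. On two minimax theorems in graph. *J. Combin. Theory Ser. B*, 21:96–103, 1976.

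[10] S. Misra, M. Vuffray, and A. Zlotnik. Monotonicity properties of physical network flows and application to robust optimal allocation. arXiv:2007.10271, 2020.

[11] M. Schuster, E. Strauch, M. Gugat, and J. Lang. Probabilistic constrained optimization on flow networks. *Optim. Eng.*, 23:1–50, 2022.

[12] M. K. Singh and V. Kekatos. Natural gas flow equations: Uniqueness and an MI-SOCP solver. arXiv:1809.09025, 2018.

[13] S. Srinivasan, N. Panda, and K. Sundar. On the existence of steady-state solutions to the equations governing fluid flow in networks. arXiv:2309.04494, 2023.

[14] M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows. arXiv:1504.00910, 2015.
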